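# THE LEAST UNIFORM DEVIATION OF A MULTIVARIATE DENSITY ESTIMATOR WITH PRESCRIBED BIAS: EXACT CONSTANTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We ask whether a nonlinear estimator can improve on the Giné–Guillou law of the logarithm for $\|f_n-Ef_n\|_\infty$ without having a larger bias. Deviations are measured in $p$-th mean, $1<p<\infty$, and in the worst case over a class of densities. Over all uniformly continuous densities bounded by $M$, no estimator whose mean is uniformly within $o(1)$ of $Ef_n$ improves the Giné–Guillou constant. Over a Hölder class of order $s>0$ on $\mathbf R^d$ that contains a density equal to the upper bound $M$ on a ball, we find the least deviation, with its exact constant, for all bias bounds $B_n\to0$ with $nB_n^{1+d/s}\to\infty$. At the scale of the minimax rate, the optimal trade-off is a polygon with infinitely many sides. Kernel estimators are optimal there at a discrete sequence of bias levels and at no other. Far below this scale, the factor $\sqrt{2\log a_n^{-d}}$ can be replaced by $\sqrt{\pi/2}$, and by nothing smaller.

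*MSC:* primary 62G07, 62G20; secondary 62C20, 60F25

*Keywords:* Law of the logarithm; Kernel density estimators; Bias constraints; Optimal recovery

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbf R^d$. For a square integrable kernel $K$ and $a>0$, put $K_a=a^{-d}K(\cdot/a)$ and
$$\hat f_{K,a}(t)=\frac1n\sum_{j=1}^nK_a(t-X_j).$$
Continuing work of Stute [15], Deheuvels [2] and Einmahl and Mason [8], Giné and Guillou [11, Theorem 3.3 and Corollary 3.4] proved that $f_n=\hat f_{K,a_n}$ satisfies
$$\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\,\|f_n-Ef_n\|_\infty\longrightarrow\|K\|_2\|f\|_\infty^{1/2}\tag{1.1}$$
almost surely and with convergence of all moments. They assume that $f$ is bounded and uniformly continuous, that $K$ is a compactly supported kernel of Vapnik–Červonenkis type, and that the bandwidths are regular. This article determines how much of (1.1) is due to the kernel method and how much is forced on every estimator with a comparable mean.

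An estimator is any family $T=(T(t))_{t\in\mathbf R^d}$ of integrable statistics. We fix $1<p<\infty$ throughout and set
$$\operatorname{dev}_f(T)=\big(E_f\|T-E_fT\|_\infty^p\big)^{1/p},$$
with outer expectation if necessary. Theorem 2.3 shows that, without a smoothness assumption, the constant in (1.1) cannot be lowered in the worst case. This remains so if $E_fT$ is only required to be within $o(1)$ of $E_ff_n$.

Under a smoothness assumption the answer is different. Fix $s,L,M>0$, let $\ell=\lceil s\rceil-1$, and for $g\in C^\ell(\mathbf R^d)$ let
$$[g]_s=\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-\ell}},$$
where $|x|$ is the Euclidean norm. Let $\mathcal H=\{g\in L_2(\mathbf R^d):[g]_s\le L\}$, and let $\Sigma$ be the set of densities in $\mathcal H$ bounded by $M$. We assume:

(D) $\Sigma$ contains a density that equals $M$ on some ball.

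By scaling, (D) holds for all small $M$ when $L$ is given. The quantity we study is
$$D_n(B)=\inf\Big\{\sup_{f\in\Sigma}\operatorname{dev}_f(T):\ \sup_{f\in\Sigma}\|E_fT-f\|_\infty\le B\Big\}.\tag{1.2}$$
It is governed by the modulus
$$\omega(u)=\sup\{g_1(0)-g_0(0):g_0,g_1\in\mathcal H,\ \|g_1-g_0\|_2\le u\}=Au^q,\qquad q=\frac{2s}{2s+d},$$
through the two functions
$$\kappa(b)=\max_{u>0}\frac{\omega(u)-2b}{u},\qquad \kappa_*(b)=\max_{k=1,2,\dots}\frac{\omega(k)-2b}{k}.\tag{1.3}$$
Given positive numbers $B_n\to0$ with $nB_n^{1+d/s}\to\infty$, set
$$r_n=\Big(\frac{2dM\log n}{(2s+d)n}\Big)^{s/(2s+d)},\qquad \sigma_n=\sqrt{M/n}\;\kappa(B_n).$$
The best deviation that the law of the logarithm offers at bias $B_n$ is $\sigma_n(2\log B_n^{-d/s})^{1/2}$ (Remark 4.6). For $B_n=br_n$ this is asymptotic to $r_n\kappa(b)$.

The main result, Theorem 4.5, shows that this value is optimal when $B_n/r_n\to\infty$. On the other hand,
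$$D_n(br_n)\sim r_n\kappa_*(b),\qquad 0<b<\infty .$$
Allowing arbitrary estimators thus amounts to restricting the maximum in (1.3) to the integers. The law of the logarithm is optimal when $b=(1-q)Ak^q/2$ for an integer $k\ge1$, and it can be beaten for every other $b$. The theorem also gives the constant when $B_n/r_n\to0$. In particular,
$$D_n(B_n)\sim\sqrt{\pi/2}\;\sigma_n\qquad\text{if}\quad B_n=o\big(r_n(\log n)^{-s/d}\big).$$

The closest earlier result is due to Low [14]. He found the exact bias–variance trade-off for a linear functional in white noise. It is given by $\kappa$ and is attained by affine estimators at every bias level. Derumigny and Schmidt-Hieber [3,4] proved lower bounds under bias constraints for pointwise and integrated variance and for pointwise mean absolute deviation. We follow them in bounding the change of an expectation along a path of distributions.

Exact minimax constants in the uniform norm are due to Korostelev [12], Donoho [5] and, for densities on an interval, Korostelev and Nussbaum [13]. They correspond to the single term $k=2$ of $\kappa_*$. The duality between moduli and kernels used in Section 3 comes from Donoho [5,6]. Truncation of averaged likelihood ratios, used in Section 2, is a standard device in testing (see, e.g., Dümbgen and Spokoiny [7]). Clipped wavelet estimators are used for a different purpose in [1].

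## 2. The general lower bound

All our lower bounds come from one inequality. Fix $m>0$, $0<\eta<1/2$, $R\ge1$ and sequences $\varepsilon_n\to0$, $N=N_n\to\infty$. For each $n$, let $Q_1,\dots,Q_N$ be disjoint cubes with centers $t_i$, and let $\nu_i$ be the number of observations in $Q_i$. Call a function $h$ a *step* if
$$\int h=0,\qquad \|h\|_\infty\le\varepsilon_n,\qquad n\|h\|_2^2\le2m(1-2\eta)\log N.\tag{2.1}$$

LEMMA 2.1. – *Let $f$ be a density with $|f-m|\le\varepsilon_n$ on the cubes. For $i$ in a set $I\subset\{1,\dots,N\}$, let $h_i$ be a step supported in $Q_i$. Write $E$ and $E_i$ for expectations under $f$ and $f+h_i$. Let $V_i\in[0,R]$ be a function of the unordered set of observations in $Q_i$, with $E_i(V_i\mid\nu_i)\le v\le R$. If $\operatorname{dev}(T)\le D$ at $f$ and at each $f+h_i$, then*
$$\sum_{i\in I}E_i\big[\,|T(t_i)-ET(t_i)|\,V_i\big]\le D\big(v|I|+o(N)\big).\tag{2.2}$$
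*The term $o(N)$ depends only on $m,\eta,R,p$ and the sequences $\varepsilon_n$, $N_n$.*

*Proof.* – Let $\Lambda_i=\prod_{j:X_j\in Q_i}(1+h_i/f)(X_j)$ be the likelihood ratio. By Taylor's formula and (2.1),
$$E_i\log\Lambda_i\le(1-2\eta+o(1))\log N,\qquad \operatorname{Var}_i(\log\Lambda_i)=O(\log N).$$
Hence $\Pr_i\{\Lambda_i>N^{1-\eta}\}\to0$.

Put $Y_l=\Lambda_lV_l\mathbf 1\{\Lambda_l\le N^{1-\eta}\}$. Given $\nu=(\nu_1,\dots,\nu_N)$, the configurations in different cubes are independent. Since $\int h_l=0$, the variable $\Lambda_l$ is also the conditional likelihood ratio in $Q_l$. So, for $l\ne i$,
$$E_i(Y_l\mid\nu)\le E_l(V_l\mid\nu_l)\le v,\qquad \operatorname{Var}_i(Y_l\mid\nu)\le R^2N^{1-\eta}.$$
Also $Y_i\le RN^{1-\eta}$. By Chebyshev's inequality, the events
$$\Omega_i=\{\Lambda_i\le N^{1-\eta}\}\cap\Big\{\sum_{l\in I}Y_l\le v|I|+N^{1-\eta/4}\Big\}$$
therefore satisfy $\pi_n:=\max_i\Pr_i(\Omega_i^c)\to0$. By construction, at every sample point,
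$$\sum_{i\in I}\Lambda_iV_i\mathbf 1_{\Omega_i}\le v|I|+N^{1-\eta/4}.$$

Let $\Delta_i=|E_iT(t_i)-ET(t_i)|$. On $\Omega_i$ we change measure from $f+h_i$ to $f$ and bound $|T(t_i)-ET(t_i)|$ by its maximum over $i$. On $\Omega_i^c$ we recenter at $E_iT(t_i)$ and use Hölder's inequality. The left side of (2.2) is then at most
$$D\big(v|I|+N^{1-\eta/4}\big)+RDN\pi_n^{1-1/p}+R\pi_n\sum_{i\in I}\Delta_i.\tag{2.3}$$
In the special case $V_i\equiv1$, $v=1$, the left side of (2.2) is at least $\sum\Delta_i$. This gives $\sum\Delta_i\le2DN$ for large $n$. Substituting this bound in (2.3) proves the general case. □

COROLLARY 2.2. – *Let the density $f_0$ equal $m$ on the cubes, let $h_i$ be steps supported in $Q_i$, $1\le i\le N$, and let the integers $k=k_n\ge1$ satisfy $k\|h_i\|_\infty\le\varepsilon_n$. Put*
$$f_\theta=f_0+\sum_i(\theta_i-k/2)h_i,\qquad\theta\in\{0,\dots,k\}^N.$$
*Suppose that changing $\theta_i$ from $0$ to $k$ always increases $E_{f_\theta}T(t_i)$ by at least $\Delta$. Then*
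$$\max_\theta\operatorname{dev}_{f_\theta}(T)\ge(1-o(1))\Delta/k.$$

*Proof.* – Call the maximum $D$. Apply Lemma 2.1 at $f_\theta$ with $V_i\equiv1$ and $I=\{i:\theta_i<k\}$:
$$\sum_{i:\theta_i<k}\big(E_{f_\theta+h_i}T(t_i)-E_{f_\theta}T(t_i)\big)\le D\big(|I|+o(N)\big).$$
Average over $\theta$. The $i$-th term telescopes in $\theta_i$, so $N\Delta/(k+1)\le D\big(Nk/(k+1)+o(N)\big)$. □

Let $\mathcal D_M$ be the set of uniformly continuous densities bounded by $M$.

THEOREM 2.3. – *Let $K\in L_2(\mathbf R^d)$, $a_n\to0$ and $na_n^d/\log a_n^{-1}\to\infty$. If the estimators $T_n$ satisfy*
$$\delta_n:=\sup_{f\in\mathcal D_M}\|E_fT_n-K_{a_n}*f\|_\infty\to0,$$
*then*
$$\liminf_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\ \sup_{f\in\mathcal D_M}\operatorname{dev}_f(T_n)\ge\|K\|_2M^{1/2}.$$

*Proof.* – Take $m<M$, a density $f_0\in\mathcal D_M$ equal to $m$ on a ball, and $\psi\in C_c^\infty$ with $\int\psi=0$ and $\|\psi\|_2=1$. The ball contains $N\asymp a_n^{-d}$ disjoint cubes carrying the steps
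$$h_i=u_n\psi\Big(\frac{\cdot-t_i}{a_n}\Big),\qquad u_n^2=\frac{2m(1-2\eta)\log N}{na_n^d}\to0.$$
Let $k=1+\lfloor\sqrt{\delta_n}/u_n\rfloor$. Then $ku_n\to0$ and $\delta_n/k=o(u_n)$. Corollary 2.2, with $\Delta=ku_n(K*\psi)(0)-2\delta_n$, gives the lower bound $u_n\big((K*\psi)(0)-o(1)\big)$. The admissible $\psi$ are dense in the unit sphere of $L_2$. Optimize over them, and let $m\uparrow M$ and $\eta\downarrow0$. □

## 3. Test functions and kernels

Taylor's formula and the equivalence of norms on polynomials of degree at most $\ell$ give
$$\|\partial^\alpha g\|_\infty\le C\big(\|g\|_2+[g]_s\big),\qquad|\alpha|\le\ell.\tag{3.1}$$
Thus $\omega$ is finite. The set $\mathcal H$ is convex, symmetric and translation invariant, and it is preserved by $g\mapsto a^sg(\cdot/a)$. This gives $\omega(u)=Au^q$ with $0<A<\infty$, and
$$\omega(u)=\sup_{g\in\mathcal H,\ \|g\|_2\le u/2}2g(0),\qquad \kappa(1)=\sup_{g\in\mathcal H\setminus\{0\}}\frac{g(0)-1}{\|g\|_2},$$
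$$\kappa(b)=\kappa(1)b^{-d/(2s)},\qquad\kappa\big((1-q)\omega(u)/2\big)=\omega'(u).\tag{3.2}$$

For small bias we also need a version of $\omega$ that involves three functions. Let $\mathcal W\subset[-A,A]^2$ be the set of pairs
$$(x,y)=\big(g_+(0)-g_0(0),\ g_0(0)-g_-(0)\big),\qquad g_0,g_\pm\in\mathcal H,\quad\|g_\pm-g_0\|_2\le1.$$
For $0\le\lambda\le1$ let $\gamma(\lambda)=\sup_{\mathcal W}(\lambda x+(1-\lambda)y)$. This function is Lipschitz, $0\le\gamma\le A$, and $\gamma(0)=\gamma(1)=A$.

Let $Z$ be standard normal, with distribution function $\Phi$. Put $\zeta_+(z)=E(Z-z)_+$, $\zeta_-(z)=E(z-Z)_+$, and
$$H(\sigma)=\sup_{z\in\mathbf R}\ \sup_{(x,y)\in\mathcal W}\frac{\sigma+x\zeta_-(z)+y\zeta_+(z)}{E|Z-z|},\qquad\sigma\ge0.\tag{3.3}$$
Since $E|Z-z|\ge E|Z|=\sqrt{2/\pi}$, the function $H$ is nondecreasing and Lipschitz, and
$$\max\big(A,\sqrt{\pi/2}\,\sigma\big)\le H(\sigma)\le A+\sqrt{\pi/2}\,\sigma.\tag{3.4}$$

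A *test function* is a function $\psi\in C_c^\infty$ with $\int\psi=0$ and $[\psi]_s<L$. If $s$ is an integer, we also require its derivatives of order $s$ to vanish at $0$.

LEMMA 3.1. –

(a) *Test functions are dense in $\mathcal H$ for the norm $\|g\|_2+|g(0)|$.*

(b) *If $g$ and $\psi$ are test functions, then $[g+\theta a^s\psi(\cdot/a)]_s\le L$ for all small $a$ and all $|\theta|\le1$.*

(c) *Assume* (D), *and fix $0<m<M$ and $R_0>0$. There is a density $f_0$ and, for each small $a$, a family of $N\asymp a^{-d}$ disjoint congruent cubes on which $f_0=m$, with the following property. Their side is of order $a$ and exceeds $2R_0a$, and $f_0+\sum_i\varphi_i(\cdot-t_i)\in\Sigma$ whenever $\int\varphi_i=0$, $[\varphi_i]_s\le L$ and $\varphi_i(x)=0$ for $|x|\ge R_0a$.*

*Proof.* – (a) We make four changes to $g$. Each moves it arbitrarily little in the stated norm and increases $[g]_s$ arbitrarily little. A final multiplication by a number slightly below $1$ then makes the seminorm less than $L$.

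First multiply by $\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1=\chi(0)$. By (3.1) and Leibniz's rule, the seminorm increases by $O(R^{-(s-\ell)})$. Second, convolve with a smooth probability density of small support.

Third, if $s$ is an integer, subtract $\chi_\delta P$. Here $P$ is the homogeneous term of degree $s$ in the Taylor expansion at $0$, and $\chi_\delta(x)=\chi_0(\log|x|/\log\delta)$, with $\chi_0$ smooth and monotone, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We have $|\partial^\alpha\chi_\delta(x)|\le C_\alpha|x|^{-|\alpha|}/\log\delta^{-1}$ for $\alpha\ne0$. So, on $|x|\le\delta$ and for $|\alpha|=\ell$,
$$\nabla\partial^\alpha(g-\chi_\delta P)=(1-\chi_\delta)\nabla\partial^\alpha g(0)+o(1)\qquad(\delta\to0),$$
and nothing changes elsewhere.

Fourth, remove the integral by subtracting a multiple of $R^{-d}\varphi(\cdot/R)$, where $R$ is large and $\varphi\in C_c^\infty$ has integral $1$ and vanishes near $0$.

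(b) Consider the difference quotient defining $[\cdot]_s$ at a pair $x,y$. If $|x-y|\ge\sqrt a$, or if neither point is in the support of $\psi(\cdot/a)$, the second summand contributes $o(1)$. Otherwise both points are within $2\sqrt a$ of the origin, and $g$ contributes $o(1)$.

(c) Dilating the density in (D) gives a density $f_0\le m$ that equals $m$ on a ball and has $[f_0]_s<L$. Fill the ball with cubes of side $R_1a$. The conditions on $\varphi_i$ imply $\|\partial^\alpha\varphi_i\|_\infty=O(a^{s-|\alpha|})$ for $|\alpha|\le\ell$. In particular, the sum is a density bounded by $M$ for small $a$.

If $x,y$ lie in the same cube, or if neither lies in the support of a perturbation, the difference quotient is at most $L$. Otherwise $|x-y|\ge(R_1/2-R_0)a$, and the perturbations contribute less than $L-[f_0]_s$ once the constant $R_1$ is large. □

For $K\in L_2$ put
$$\beta(K)=\sup_{g\in\mathcal H}\|K*g-g\|_\infty,\qquad c(K)=\beta(K)+\|K\|_2.$$
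Note that $\beta(K_a)=a^s\beta(K)$. Call $K$ *smooth* if $K$ and all its derivatives are bounded and square integrable.

We use the following case of Fan's minimax theorem [10]. Let $F$ be a real function on the product of a convex set and a compact convex set, affine in each variable and continuous in the second. Then $\sup_x\min_yF=\min_y\sup_xF$.

LEMMA 3.2. – *Let $\varepsilon>0$.*

(a) *There is a smooth kernel $K$ with $\beta(K)\le1$ and $\|K\|_2\le(1+\varepsilon)\kappa(1)$.*

(b) *There is a finite set $\mathcal K$ of smooth kernels, with $c(K)<\infty$, such that for every $g\in\mathcal H$ the nonnegative numbers*
$$x(g)=\min_{K\in\mathcal K}\big(K*g(0)-g(0)+c(K)\big),\qquad y(g)=\min_{K\in\mathcal K}\big(g(0)-K*g(0)+c(K)\big)$$
*satisfy $\lambda x(g)+(1-\lambda)y(g)\le\gamma(\lambda)+\varepsilon$ for all $\lambda\in[0,1]$.*

*Proof.* – We first explain how to make a kernel smooth. Given $\delta>0$, contract a $C_c^\infty$ kernel that reproduces polynomials of degree at most $\ell$ to obtain $\varphi$ with $\beta(\varphi)\le\delta/2$. Take a probability density $\rho\in C_c^\infty$ with $\|\varphi-\rho*\varphi\|_2\le\delta$. For any $K\in L_2$, the kernel $K'=\rho*K+\varphi-\rho*\varphi$ is smooth, and
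$$\|K'\|_2\le\|K\|_2+\delta,\qquad\|(K'*g-g)-\rho*(K*g-g)\|_\infty\le\delta\quad(g\in\mathcal H).\tag{3.5}$$

(a) By concavity, $\omega(u)\le(1-q)A+qAu$. So $g(0)-qA\|g\|_2\le(1-q)A/2$ on $\mathcal H$. Apply the minimax theorem to $g(0)-K*g(0)$, with $K$ in the weakly compact ball $\|K\|_2\le qA$. It gives a kernel in this ball with $\beta(K)\le(1-q)A/2$. Now use (3.5), rescale, and recall (3.2).

(b) Fix $0<\lambda<1$. Replace the constraints in the definition of $\gamma(\lambda)$ by $\|g_\pm-g_0\|_2\le u_\pm$. The value is a finite, concave, nondecreasing function of $(u_+,u_-)$. Let $(\mu_+,\mu_-)$ be a supergradient at $(1,1)$. Then, for all $g_0,g_\pm\in\mathcal H$,
$$\lambda(g_+-g_0)(0)+(1-\lambda)(g_0-g_-)(0)-\sum_\pm\mu_\pm\|g_\pm-g_0\|_2\le\gamma(\lambda)-\mu_+-\mu_-.$$
By the minimax theorem there are kernels with $\lambda\|K^+\|_2\le\mu_+$ and $(1-\lambda)\|K^-\|_2\le\mu_-$ for which this inequality remains true when the sum is replaced by
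$$\lambda K^+*(g_+-g_0)(0)+(1-\lambda)K^-*(g_0-g_-)(0).$$
Taking the supremum over $g_+$ and $g_-$, we obtain, for every $g\in\mathcal H$,
$$\lambda\big(K^+*g(0)-g(0)+c(K^+)\big)+(1-\lambda)\big(g(0)-K^-*g(0)+c(K^-)\big)\le\gamma(\lambda).$$
Average this over translates of $g$ and use (3.5). The smoothed kernels then satisfy the same inequality with $\gamma(\lambda)+3\delta$ on the right.

Let $\mathcal K$ consist of these kernels, for $\lambda$ in a finite grid, and one kernel from (a). The latter bounds $x(g)$ and $y(g)$ independently of $g$ and of the grid. Since $\gamma$ is Lipschitz, a fine grid and a small $\delta$ suffice. □

We need the upper half of (1.1) for smooth kernels and uniformly in $f$. Below, $\|\cdot\|_{L_p}$ refers to the law of the sample.

LEMMA 3.3. – *Let $K\neq0$ be smooth, $a=a_n\to0$ and $na^d/\log a^{-1}\to\infty$. Put $v_n=\|K\|_2\big(2M\log a^{-d}/(na^d)\big)^{1/2}$. Then, uniformly over densities $f\le M$,*
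$$\big\|\big(\|\hat f_{K,a}-E\hat f_{K,a}\|_\infty-v_n\big)_+\big\|_{L_p}=o(v_n).$$

*Proof.* – Let $W=\hat f_{K,a}-E\hat f_{K,a}$ and fix $\delta>0$. On an interval of length $l$ we have $\sup|u|\le l^{-1}\int(|u|+l|u'|)$. Iterating this on a cube $Q$ of side $\delta a$ gives
$$\sup_Q|W|\le\frac1{|Q|}\int_Q\sum_{\alpha\in\{0,1\}^d}(\delta a)^{|\alpha|}|\partial^\alpha W|.$$
Put $k_\delta=\sum_\alpha\delta^{|\alpha|}\|\partial^\alpha K\|_2$ and $w_\alpha=\delta^{|\alpha|}\|\partial^\alpha K\|_2/k_\delta$. Then $W_\alpha=(\delta a)^{|\alpha|}\partial^\alpha W/w_\alpha$ is a centered kernel estimator whose kernel is bounded and has $L_2$ norm $k_\delta$. Let $\Psi(x)=\cosh(\mu x)-1$. Jensen's inequality, summed over a partition of $\mathbf R^d$ into cubes, yields
$$\Psi(\|W\|_\infty)\le(\delta a)^{-d}\sum_\alpha w_\alpha\int\Psi(W_\alpha(t))\,dt.$$

The variance $V(t)$ of $W_\alpha(t)$ satisfies $V(t)\le\bar V:=Mk_\delta^2/(na^d)$ and $\int V\le\bar V/M$. Take $\mu^2=2\log a^{-d}/\bar V$. The independent summands of $\mu W_\alpha(t)$ are uniformly $o(1)$, so
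$$E\Psi(W_\alpha(t))\le e^{(1+o(1))\mu^2V(t)/2}-1\le\frac{V(t)}{\bar V}\,a^{-d(1+o(1))}.$$
Hence $Ee^{\mu\|W\|_\infty}\le a^{-d(2+o(1))}$. By Markov's inequality, for all $x>0$,
$$\Pr\Big\{\|W\|_\infty>(1+o(1)+x)\sqrt{2\bar V\log a^{-d}}\Big\}\le a^{2dx}.$$
Integrate in $x$, and note that $k_\delta\to\|K\|_2$ as $\delta\to0$. □

Our last tool is the mean central limit theorem (Esseen [9]). It bounds the $L_1$ distance between $\Phi$ and the distribution function of a standardized i.i.d. sum by $Cn^{-1/2}$ times the standardized third absolute moment. Consequently, if $Y$ is an average of $n$ i.i.d. variables bounded in absolute value by $U$, and $Y^*$ is normal with the same mean and variance, then
$$|EF(Y)-EF(Y^*)|\le C\operatorname{Lip}(F)\,U/n\tag{3.6}$$
for every Lipschitz function $F$.

## 4. The exact trade-off

In this section we assume (D) and

(B) $B_n>0$, $B_n\to0$ and $nB_n^{1+d/s}\to\infty$.

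The last condition is equivalent to $\sigma_n^2=o(B_n)$. We write $\bar a_n=r_n^{1/s}$, so that
$$nr_n^2\bar a_n^d\sim2M\log\bar a_n^{-d}.\tag{4.1}$$
In the two lower bounds, $T$ is an estimator with bias at most $B_n$ on $\Sigma$, and $D=\sup_\Sigma\operatorname{dev}_f(T)$. The cubes and the density $f_0$ come from Lemma 3.1(c).

PROPOSITION 4.1. – *If $B_n/r_n\to b\in(0,\infty)$, then $D_n(B_n)\ge(1-o(1))r_n\kappa_*(b)$. If $B_n/r_n\to\infty$, then $D_n(B_n)\ge(1-o(1))\sigma_n(2\log B_n^{-d/s})^{1/2}$.*

*Proof.* – In the first case, fix $k$ and $\varepsilon>0$. Take a test function with $\|\psi\|_2<k/2$ and $2\psi(0)\ge\omega(k)-\varepsilon$. On $N\asymp\bar a_n^{-d}$ cubes put
$$h_i=(2r_n/k)\,\psi\big((\cdot-t_i)/\bar a_n\big).$$
By (4.1), these are steps if $m$ is close to $M$ and $\eta$ is small. All the densities $f_\theta$ of Corollary 2.2 belong to $\Sigma$. The corollary applies with $\Delta=2r_n\psi(0)-2B_n$ and gives $\liminf D/r_n\ge(\omega(k)-\varepsilon-2b)/k$.

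In the second case, choose a test function $\psi$ and define $\psi_n$ so that
$$\frac{\psi(0)-1}{\|\psi\|_2}\ge(1-\varepsilon)\kappa(1),\qquad\psi_n=B_n\psi(\cdot/B_n^{1/s}).$$
Then
$$\frac{\psi_n(0)-B_n}{\|\psi_n\|_2}\ge(1-\varepsilon)\kappa(B_n).\tag{4.2}$$
Use $N\asymp B_n^{-d/s}$ cubes and $h_i=(2/k)\psi_n(\cdot-t_i)$, where $k$ is the least positive integer for which the last inequality in (2.1) holds. Since $n\|\psi_n\|_2^2/\log N\to\infty$,
$$k\sim2\|\psi_n\|_2\Big(\frac{n}{2m(1-2\eta)\log N}\Big)^{1/2}.$$
Apply Corollary 2.2 with $\Delta=2\psi_n(0)-2B_n$ and use (4.2). Then let $m\uparrow M$ and $\eta,\varepsilon\downarrow0$. □

For small bias we perturb each cube at two scales. The coarse perturbations restrict the range of $T(t_i)$. The fine perturbation forces $T(t_i)$ to be correlated with a nearly normal score.

PROPOSITION 4.2. – *If $B_n/r_n\to0$, then $D_n(B_n)\ge(1-o(1))\,r_nH(\sigma_n/r_n)$.*

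*Proof.* – Fix $z$ and $\varepsilon>0$, and write $\zeta_\pm=\zeta_\pm(z)$. Let $(x,y)\in\mathcal W$ come from test functions $g_0,g_\pm$ with $\|g_\pm-g_0\|_2<1$. Such pairs are dense in $\mathcal W$ by Lemma 3.1(a). Take $m<M$ with $\|g_\pm-g_0\|_2^2<m/M$, and take $\psi_n$ as in (4.2).

On $N\asymp\bar a_n^{-d}$ cubes, and for $\xi\in\{0,+,-\}^N$ and $\theta\in[-1,1]^N$, define
$$f_{\xi,\theta}=f_0+\sum_i\varphi_{\xi_i,\theta_i}(\cdot-t_i),\qquad\varphi_{\xi_i,\theta_i}=r_ng_{\xi_i}(\cdot/\bar a_n)+\theta_i\psi_n.$$
By Lemma 3.1(b) and (c), these densities belong to $\Sigma$ for large $n$. By (4.1), changing $\xi_i$ from $\pm$ to $0$ adds a step, for a suitable $\eta$.

Let
$$S_i=\frac{\sqrt{m/n}}{\|\psi_n\|_2}\sum_{j=1}^n\frac{\psi_n}{m+\varphi_{0,\theta_i}}(X_j-t_i).$$
Suppose that $\xi_i=0$. Write $E$ for expectation under $f_{\xi,\theta}$, and put $e_i=T(t_i)-ET(t_i)$. The likelihood is a polynomial in $\theta_i$, and differentiation gives
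$$E(e_iS_i)=\frac{\sqrt{m/n}}{\|\psi_n\|_2}\,\frac{\partial}{\partial\theta_i}ET(t_i).$$
The bias bound and (4.2) now yield
$$\frac12\int_{-1}^1E(e_iS_i)\,d\theta_i\ge(1-\varepsilon)\sqrt{m/M}\,\sigma_n.\tag{4.3}$$

Given $\nu_i$, the variable $S_i$ is a sum of $\nu_i$ i.i.d. centered terms. They have variance $(1+o(1))/E\nu_i$ and size $O((nB_n^{d/s})^{-1/2})=o(1)$. Hence $S_i$ is conditionally asymptotically standard normal, uniformly in the parameters and on the event
$$G_i=\{|\nu_i-E\nu_i|\le(E\nu_i)^{3/4}\},$$
whose probability tends to $1$. By Bernstein's inequality, the unconditional moments of $S_i$ of each order are bounded. Put
$$V_i^\pm=\min\big((S_i-z)_\pm,R\big)\mathbf 1_{G_i}.$$
For a large constant $R$ and all large $n$ we then have
$$E(V_i^\pm\mid\nu_i)\le\zeta_\pm+\varepsilon,\qquad|EV_i^\pm-\zeta_\pm|\le\varepsilon,\qquad\|(S_i-z)_\pm-V_i^\pm\|_{L_{p/(p-1)}}\le\varepsilon.$$
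Since $Ee_i=0$, it follows that
$$E(e_iS_i)=E\big(e_i(S_i-z)\big)\le E(e_iV_i^+)-E(e_iV_i^-)+2\varepsilon D.\tag{4.4}$$

Let $\mu_i^\pm$ be the mean of $T(t_i)$ after $\xi_i$ has been changed to $\pm$. The bias bound gives
$$e_i\le|T(t_i)-\mu_i^-|-yr_n+2B_n,\qquad-e_i\le|T(t_i)-\mu_i^+|-xr_n+2B_n.\tag{4.5}$$

Now let $(\xi,\theta)$ be uniformly distributed, and consider the mean of
$$\sum_{i:\xi_i=0}E\big[\,|T(t_i)-\mu_i^-|\,V_i^+\big].$$
In the $i$-th term, interchange the values $0$ and $-$ of $\xi_i$. This does not change the mean. The sum becomes the left side of (2.2), with $f=f_{\xi,\theta}$, $I=\{i:\xi_i=-\}$, and the steps that change $\xi_i$ to $0$. Its mean is therefore at most $(N/3)D(\zeta_++\varepsilon+o(1))$. The same argument applies with the signs reversed.

Insert (4.5) in (4.4), sum over $\{i:\xi_i=0\}$, average, and compare with (4.3). We obtain
$$(1-\varepsilon)\sqrt{m/M}\,\sigma_n\le D\,E|Z-z|-r_n(x\zeta_-+y\zeta_+)+(C\varepsilon+o(1))(D+r_n),$$
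where $C$ depends only on $A$.

By passing to subsequences, we may assume that $\sigma_n/r_n$ has a limit in $[0,\infty]$. If the limit is finite, choose $z$ and $(x,y)$ nearly optimal in (3.3) at that limit. If it is infinite, choose $z=x=y=0$ and use (3.4). Letting $\varepsilon\downarrow0$ and $m\uparrow M$ completes the proof. □

Equality in this argument would require $T(t)-f(t)$ to take only two values, according as the score lies above or below $z$. The next construction imitates this.

PROPOSITION 4.3. – *If $B_n/r_n\to0$, then $D_n(B_n)\le(1+o(1))\,r_nH(\sigma_n/r_n)$.*

*Proof.* – Put $\tau=\sigma_n+r_n$. Then $\tau\to0$, and $\tau\asymp r_nH(\sigma_n/r_n)$ by (3.4). Fix a small $\varepsilon>0$. Constants denoted by $C$ do not depend on $\varepsilon$, whereas those implicit in $O(\cdot)$ and $\asymp$ may. All estimates are uniform in $f\in\Sigma$ and in $t$, which we usually omit.

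We allow ourselves an independent auxiliary sample of size $\lceil\varepsilon n\rceil$. To remove it, run the construction with $\lfloor n/(1+2\varepsilon)\rfloor$ in place of $n$ and the same $B_n$. This multiplies the final bound by at most $1+C\varepsilon$.

Take $K$ from Lemma 3.2(a), and set
$$a_j=2^j\big((1-\varepsilon)B_n\big)^{1/s},\qquad\hat f_j=\hat f_{K,a_j},\qquad\sigma=(1+\varepsilon)(1-\varepsilon)^{-d/(2s)}\sigma_n.$$
Then $\hat f_j$ has bias at most $a_j^s$ and standard deviation at most $2^{-jd/2}\sigma$. Let $J$ be the largest integer with $a_J^s\le\varepsilon r_n$. Then $J\to\infty$ and $a_J\asymp\bar a_n$.

Let $\langle u\rangle_l$ be the point of $[-l,l]$ nearest to $u$. With a constant $j_0$ to be chosen, define
$$T^0=\hat f_J+\sum_{j=j_0}^{J-1}\langle\hat f_j-\hat f_{j+1}\rangle_{l_j},\qquad l_j=2a_{j+1}^s+2^{-jd/4}\sigma.$$

CLAIM 1. – *The constant $j_0$ can be chosen so that $2^{-j_0d/2}\le\varepsilon$ and*
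$$l:=\sum_{j=j_0}^{J-1}l_j\le C\varepsilon\tau,\qquad|ET^0-E\hat f_{j_0}|\le(\varepsilon/2+o(1))B_n.$$

The bound on $l$ follows by summing two geometric series. The variable $\hat f_j-\hat f_{j+1}$ has mean $\mu$ with $|\mu|\le2a_{j+1}^s$ and standard deviation $\varsigma\le2^{1-jd/2}\sigma$. By symmetry of $Z$,
$$\big|E\langle\mu+\varsigma Z\rangle_{l_j}-\mu\big|=\Big|\int_0^\mu\Pr\{|u+\varsigma Z|>l_j\}\,du\Big|\le4\cdot2^{(j+1)s}B_n\exp(-2^{jd/2}/8).$$
For large $j_0$, these bounds sum to at most $\varepsilon B_n/2$. By (3.6), the errors of normal approximation sum to $O(1/(na_0^d))=O(\sigma_n^2)=o(B_n)$. This proves the claim.

Next take $\mathcal K$ from Lemma 3.2(b), and define
$$U^+=\min_{K'\in\mathcal K}\big(\hat f_{K',\bar a_n}+c(K')r_n\big),\qquad U^-=\max_{K'\in\mathcal K}\big(\hat f_{K',\bar a_n}-c(K')r_n\big).$$
By Lemma 3.3 and (4.1),
$$\Big\|\sup_t(f-U^+)_++\sup_t(U^--f)_+\Big\|_{L_p}=o(r_n).\tag{4.6}$$
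Lemma 3.2(b) with $g=0$ shows that $\min c(K')\le A+\varepsilon$. Thus $U^+-U^-\le2(A+\varepsilon)r_n$ for every sample.

Now apply that lemma to $g=r_n^{-1}f(t+\bar a_n\,\cdot)$. The point $(x,y)=r_n(x(g),y(g))$ belongs to the compact convex set
$$\mathcal C=\big\{(x,y)\in[0,\infty)^2:\ \lambda x+(1-\lambda)y\le r_n(\gamma(\lambda)+\varepsilon)\text{ for all }\lambda\in[0,1]\big\}.$$
We estimate it by $\hat x=U^+-\hat f_J$ and $\hat y=\hat f_J-U^-$. Compute the same two statistics from the auxiliary sample, with the same bandwidths and constants, and let $(\tilde x,\tilde y)$ be their Euclidean projection on $\mathcal C$.

CLAIM 2. – *The event $G$ that $|\hat x-\tilde x|\le5\varepsilon\tau$ and $|\hat y-\tilde y|\le5\varepsilon\tau$ satisfies $\tau\Pr(G^c)^{1/2}=o(B_n)$.*

Suppose that each of the finitely many kernel estimators involved is within $\varepsilon\tau/2$ of its mean at $t$. Then the errors of $\hat x,\hat y$ are at most $2\varepsilon\tau$, those of $\tilde x,\tilde y$ are at most $3\varepsilon\tau$, and $G$ occurs. By Bernstein's inequality and (4.1),
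$$\Pr(G^c)=O(e^{-c_\varepsilon\Gamma}),\qquad\Gamma=(\tau/r_n)^2\log n\to\infty,$$
for some $c_\varepsilon>0$. Moreover $(r_n/B_n)^{d/s}\asymp(\sigma_n/r_n)^2\log n\le\Gamma$. So $\tau/B_n$ is bounded by a power of $\Gamma$, and the claim follows.

It remains to treat $Y=\hat f_0-\hat f_{j_0}$. It has mean $\mu=O(B_n)$ and variance $v\le(1+\varepsilon)^2\sigma^2$. Let $\tilde v$ be $1/n$ times the empirical variance of $(K_{a_0}-K_{a_{j_0}})(t-X)$ in the auxiliary sample, truncated at $(1+\varepsilon)^2\sigma^2$. This variable has fourth moment $O(a_0^{-3d})$, so $E|\tilde v-v|=O(\sigma_n^3)$. Put
$$w=(1+\varepsilon)\sigma+\varepsilon\tau,\qquad\rho=r_nH(w/r_n)+2\varepsilon\tau,\qquad\alpha_-=\rho-\tilde x,\quad\alpha_+=\rho-\tilde y.$$
Then $\varepsilon\tau\le\alpha_\pm\le\rho$. Define $z$ by $\Phi(-z)=\alpha_-/(\alpha_-+\alpha_+)$, so that $z=O(1)$.

The variable equal to $\alpha_+$ on $\{Z>z\}$ and to $-\alpha_-$ elsewhere has mean zero. Computing its covariance with $Z$ in two ways gives
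$$(\alpha_-+\alpha_+)\Phi'(z)=\alpha_-\zeta_-(z)+\alpha_+\zeta_+(z)\ge w.$$
The inequality follows from (3.3), because $(\tilde x,\tilde y)\in\mathcal C$. Therefore the function
$$F(u)=\frac{w}{\Phi'(z)}\Big[\Phi\Big(\frac{u-zw}{\sqrt{w^2-\tilde v}}\Big)-\Phi(-z)\Big]$$
takes values in $[-\alpha_-,\alpha_+]$. It depends only on the auxiliary sample.

CLAIM 3. – $EF(Y)=EY+o(B_n)$.

We have $w\asymp\tau$ and $w^2-\tilde v\ge\varepsilon^2\tau^2$, so $\operatorname{Lip}(F)=O(1)$. Condition on the auxiliary sample. By (3.6), replacing $Y$ by a normal variable costs $O(\sigma_n^2)$. For the normal variable the expectation equals
$$\frac{w}{\Phi'(z)}\Big[\Phi\Big(\frac{\mu-zw}{\sqrt{w^2-\tilde v+v}}\Big)-\Phi(-z)\Big]=\mu+O\Big(\frac{\mu^2+|\tilde v-v|}{\tau}\Big).$$
The total expected error is $O(B_n^2/r_n+\sigma_n^2)=o(B_n)$, as claimed.

Finally, let $T'=T^0+F(Y)$ and $\rho'=\rho+5\varepsilon\tau+l$. Let $T$ be the point nearest to $T'$ in the interval $[U^+-\rho',\,U^-+\rho']$, which is nonempty because $\rho\ge(A+\varepsilon)r_n$.

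We always have $-\alpha_--l\le T'-\hat f_J\le\alpha_++l$. Hence $T=T'$ on $G$, and $\|T-T'\|_{L_2}=O(\tau)$. By Claim 2 and the Cauchy–Schwarz inequality, $E|T-T'|=o(B_n)$. With Claims 1 and 3, this gives, for large $n$,
$$|ET-f|\le|E\hat f_0-f|+(\varepsilon/2+o(1))B_n\le B_n.$$
By (4.6) and the definition of $T$,
$$\operatorname{dev}_f(T)\le\rho'+o(r_n)+B_n\le r_nH(\sigma_n/r_n)+(C\varepsilon+o(1))\tau.$$
Since $\varepsilon$ is arbitrary, the proposition follows. □

Proposition 4.3 provides the first vertex of the polygon $\kappa_*$. Each of the other vertices is reached by joining two kernel estimators with a staircase function.

PROPOSITION 4.4. – *If $B_n/r_n\to b\in(0,\infty)$, then $D_n(B_n)\le(1+o(1))r_n\kappa_*(b)$.*

*Proof.* – For integers $k\ge0$ put
$$v_k=\omega(k+1)-\omega(k),\qquad 2b_k=\omega(k)-kv_k=\omega(k+1)-(k+1)v_k.$$
Then $0=b_0<b_1<\cdots$ and $b_k\to\infty$. We show that, for each $k$ and $\varepsilon>0$, there are estimators that satisfy, uniformly on $\Sigma$,
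$$\|E_fT-f\|_\infty\le(b_k+o(1))r_n,\qquad\operatorname{dev}_f(T)\le(v_k+A\varepsilon+o(1))r_n.\tag{4.7}$$
For $k=0$, apply Proposition 4.3 with the bias bound $r_n(\log n)^{-s/(2d)}$. The corresponding ratio $\sigma_n/r_n$ tends to $0$, and $H(0)=A=v_0$.

Let $k\ge1$. Write the tangents to $\omega$ at $k$ and $k+1$ as $2b'+v'u$ and $2b''+v''u$. Set
$$w=v'-v'',\qquad\rho=v_k-v''\in(0,w),\qquad c=b''-b'.$$
Direct computation gives $2c=kw+\rho$. The set
$$\bigcup_{j=0}^k[-c+jw,\ -c+jw+\rho]$$
is therefore a symmetric subset of $[-c,c]$. Let $\phi$ be the odd primitive of its indicator, and define
$$G(y_1,y_2)=y_2+\phi(y_1-y_2).$$
This function is odd and nondecreasing in each variable, and $G(y_1+u,y_2+u)=G(y_1,y_2)+u$. In particular, it is $1$-Lipschitz for the maximum norm. Since $\phi(u+w)-\phi(u)\le\rho$ and $\phi(c)=(k+1)\rho/2$, we also have
$$G(y_1+v',y_2+v'')-G(y_1,y_2)\le v_k,\qquad G(b',b'')=b''-\frac{(k+1)\rho}2=b_k.\tag{4.8}$$

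Take $K$ from Lemma 3.2(a). Let $r_nY_1$ and $r_nY_2$ be its kernel estimators with bandwidths $(b'r_n)^{1/s}$ and $(b''r_n)^{1/s}$, and put
$$T=r_nG(Y_1,Y_2),\qquad\bar T=r_nG(EY_1,EY_2).$$
The two kernel estimators have biases at most $b'r_n$ and $b''r_n$. By monotonicity and (4.8), $\|\bar T-f\|_\infty\le b_kr_n$. At each point, $Y_1$ and $Y_2$ have standard deviation $O((\log n)^{-1/2})$, so $\|ET-\bar T\|_\infty=o(r_n)$. Again by monotonicity and (4.8),
$$\frac{\|T-\bar T\|_\infty}{r_n}\le v_k+\big(\|Y_1-EY_1\|_\infty-v'\big)_+\vee\big(\|Y_2-EY_2\|_\infty-v''\big)_+.$$
Now $\kappa(b')=v'$ and $\kappa(b'')=v''$ by (3.2). Lemma 3.3 and (4.1) thus bound the $L_p$ norm of the last maximum by $\varepsilon v'+o(1)$. This proves (4.7).

For $k\ge1$, the points $(b_{k-1},v_{k-1})$ and $(b_k,v_k)$ both lie on the graph of $x\mapsto(\omega(k)-2x)/k$. Given $0<\bar b<b$, choose $k$ with $\bar b\in[b_{k-1},b_k]$, and take the corresponding convex combination of the two estimators in (4.7). Its bias is eventually at most $B_n$, and its deviation is at most
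$$\big(\kappa_*(b)+2(b-\bar b)+A\varepsilon+o(1)\big)r_n.$$
Let $\bar b\uparrow b$ and $\varepsilon\downarrow0$. □

We can now state the main result.

THEOREM 4.5. – *Let $d\ge1$, $s>0$ and $1<p<\infty$, and assume* (D) *and* (B). *With $\kappa_*$ and $H$ defined by* (1.3) *and* (3.3),
$$D_n(B_n)\sim\begin{cases}\sigma_n\sqrt{2\log B_n^{-d/s}}&\text{if }B_n/r_n\to\infty,\\[3pt] r_n\,\kappa_*(b)&\text{if }B_n/r_n\to b\in(0,\infty),\\[3pt] r_n\,H(\sigma_n/r_n)&\text{if }B_n/r_n\to0.\end{cases}$$
*In the last case, $D_n(B_n)\sim Ar_n$ if $B_n(\log n)^{s/d}/r_n\to\infty$, and $D_n(B_n)\sim\sqrt{\pi/2}\,\sigma_n$ if $B_n(\log n)^{s/d}/r_n\to0$.*

*Proof.* – For the upper bound in the first case, apply Lemma 3.3 to the kernel of Lemma 3.2(a) with bandwidth $B_n^{1/s}$. Propositions 4.1–4.4 give all the other bounds. The final statement follows from (3.4) and the relation $(\sigma_n/r_n)^2\asymp(r_n/B_n)^{d/s}/\log n$. □

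*Remark 4.6.* – We justify the comparison with kernel estimators made in the introduction. Suppose that $K$ and $a_n$ satisfy the hypotheses of [11, Theorem 3.3] and that $\hat f_{K,a_n}$ has bias at most $B_n$ on $\Sigma$. Comparing the densities $f_0\pm\psi_n(\cdot-t_1)$ gives
$$\psi_n(0)-B_n\le K_{a_n}*\psi_n(0)\le\|K_{a_n}\|_2\|\psi_n\|_2.$$
By (4.2), $\|K\|_2a_n^{-d/2}\ge(1-o(1))\kappa(B_n)$, and in particular $a_n=O(B_n^{1/s})$. Applied to the density in (D), (1.1) then gives a deviation of at least $(1-o(1))\sigma_n(2\log B_n^{-d/s})^{1/2}$. Conversely, by Lemmas 3.2(a) and 3.3, smooth kernels come within any factor $1+\varepsilon$ of this value.

For $B_n=br_n$ the value is asymptotic to $r_n\kappa(b)$. The maximum defining $\kappa(b)$ is attained only at the solution of $(1-q)\omega(u)=2b$. So $\kappa_*(b)=\kappa(b)$ exactly when this solution is an integer. Also $\kappa_*(b)/\kappa(b)\to0$ as $b\to0$.

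*Remark 4.7.* – For $s\le1$ the polygon is fully explicit. Every $g\in\mathcal H$ satisfies $|g(x)|\ge(g(0)-L|x|^s)_+$, and the right side belongs to $\mathcal H$. It follows that
$$A=(2L)^{1-q}\Big(\int(1-|x|^s)_+^2\,dx\Big)^{-q/2}.$$

*Remark 4.8.* – The constants in Theorem 4.5 do not depend on $p$. The lower bounds use $p>1$, and we make no claim about exact constants for $p=1$. The estimators use the values of $s$, $L$ and $M$. Bias bounds of order $n^{-s/(s+d)}$ or smaller are not covered.
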